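# Arithmetic resonance and the semicircle law for a folded time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric $N\times N$ matrix obtained by cutting one trajectory of a stationary ergodic time series into rows of length $N$. We assume finite variance, and that the part of the series determined by the remote past has singular spectrum. No mixing is assumed. Along any sequence of sizes, the eigenvalue distribution converges in probability to the deformed semicircle law attached to the spectral density if and only if the sample autocovariances of the non-deterministic part, taken down a column, are consistent. This condition depends on the arithmetic of $N$. Seasonal volatility violates it for infinitely many $N$, even when the series is uncorrelated. Using the large sieve, we show that such resonances are rare. Almost surely, for each $\varepsilon>0$, the sizes at which the spectrum is $\varepsilon$-far from the law include only boundedly many pairwise coprime integers in each interval $[M,2M]$, and hence only $O(\log X)$ primes up to $X$. For series with no deterministic part, we also give a necessary and sufficient condition for the semicircle law under an arbitrary filling of the matrix.

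## I. Introduction

The semicircle law describes the spectrum of a large symmetric matrix with independent entries, so a departure from it can serve as evidence of structure in data. Hisakado and Kaneko [1] applied this idea to a single financial time series. They fold $N^2$ returns into an $N\times N$ array, reflect the upper triangle, and compare the eigenvalues with the semicircle law. For a Gaussian series with autocorrelations $d_h$ they compute the fourth moment $2+\frac43\sum_{h\ge1}d_h^2$. They attribute the deviations seen in foreign exchange data to temporal correlation, and they leave convergence of the eigenvalue distribution unproved.

Earlier rigorous work on matrices filled from one series assumes a specific or rapidly mixing process.

- Löwe and Schubert [3] assume exponentially decaying mixed moments. They give a sufficient condition on the filling for the semicircle law, and show that a row-wise filling can change the fourth moment.
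- Pfaffel and Schlemm [4] treat covariance matrices of a folded linear process.
- Adhikari and Lemm [5] treat the doubling map.

The closest result without mixing rates is that of Merlevède and Peligrad [6]. It requires independent rows, and it requires the covariances conditioned on the remote past to be constant. Sufficient conditions for martingale entries are given in [7, 8]. The sequel [2] to [1] also passes to independent rows.

Financial returns form one non-Gaussian series, and their volatility is persistent and seasonal. For such a series, when does the folded spectrum measure temporal correlation and nothing else?

We answer this question for every ergodic series of finite variance whose deterministic part has singular spectrum. The answer depends on $N$ as well as on the series. A row of the matrix is a stretch of consecutive times, and the ergodic theorem controls it. A column is an arithmetic progression of step $N$, and the ergodic theorem says nothing about it. Theorem 1 shows that the behavior of the columns is the only obstruction, and that it always shows in the spectrum. For example, with i.i.d. standardized $\xi_t$, a random phase $U$ and $\alpha\notin\mathbb Z$, the uncorrelated series

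$$A_t=\sqrt{1+\cos 2\pi(U+\alpha t)}\;\xi_t \tag{1}$$

obeys the semicircle law along a sequence of sizes exactly when $N\|N\alpha\|_{\mathbb T}\to\infty$. Here $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer. By Dirichlet's theorem, this never holds along all $N$.

Theorem 2 shows that no series in our class can resonate with many coprime sizes at once. The reason is that folding uses moduli of order $N$ on a series of length $N^2$, which is the critical range of the large sieve.

The proofs use three known ideas. The first is martingale approximation combined with Lindeberg replacement, as in [6, 7, 9]. The second is a variational form of the matrix Dyson equation [10]. It is a regularized version of Gurvits' capacity [11], which Mai and Speicher [12] related to determinants of matrix semicircular elements. Two-sided stability estimates for it give both directions of our criterion. The third is the large sieve inequality [13].

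Section II sets up the model and states the results. Section III derives the variational formula, Section IV proves the criterion, and Section V counts the resonant sizes. Section VI treats examples, and Section VII concludes. Two approximation arguments are given in the appendices.

## II. Time series, fillings and main results

### A. The time series

Let $T$ be an invertible ergodic transformation of a probability space, and write $g_t=g\circ T^t$. Fix an increasing filtration $\mathcal F_t=T^{-t}\mathcal F_0$ that generates the σ-field, and let $\mathcal D=\bigcap_t\mathcal F_t$. The series is $(A_t)$, with $A\in L^2$ real. One may take $\mathcal F_t=\sigma(A_s:s\le t)$, but any such filtration is allowed. Put

$$B=\mathbb E[A|\mathcal D],\qquad C=A-B,\qquad c^h=\mathbb E[C_0C_h|\mathcal D],\qquad d_h=\mathbb E\,C_0C_h .$$

We call $B$ the deterministic part. Write $e(x)=e^{2\pi\mathrm i x}$. The spectral measure $\sigma_g$ on $\mathbb T=\mathbb R/\mathbb Z$ is defined by $\mathbb E g_0g_h=\int e(h\theta)\,d\sigma_g$. Let $f$ be the density of the absolutely continuous part of $\sigma_A$. Our hypothesis is

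**(S)** $\sigma_B$ is singular with respect to Lebesgue measure.

We have $\sigma_A=\sigma_B+\sigma_C$, and $\sigma_C$ is absolutely continuous by Section II.E. So under (S), $f$ is the spectral density of $C$.

Condition (S) holds for all ergodic martingale differences in $L^2$. It holds for all $L^2$ observables of an i.i.d. sequence or of a K-automorphism, whatever their memory. It still holds if such a centered observable is given an independent quasi-periodic mean and volatility.

### B. Construction of the matrix

A *filling* is an injective map $t_N$ from $\{(i,j):0\le i\le j<N\}$ into $\{0,\dots,2N^2-1\}$. It defines the symmetric matrix

$$H_N(g)_{ij}=N^{-1/2}g_{t_N(i,j)},\qquad i\le j .$$

Let $\mu_N$ be the eigenvalue distribution of $H_N(A)$. The filling is *row-wise* if $t_N(i,j)=\tau_i+j$, where $\tau_i$ may depend on $N$. The *fold* of [1] has $\tau_i=iN$. The *packed* filling of [3], which discards no data, has $\tau_i=iN-i(i+1)/2$.

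We write $\langle R\rangle=N^{-1}\operatorname{Tr}R$ and $\|R\|_p=\langle|R|^p\rangle^{1/p}$, and $\|R\|$ for the operator norm. The distance $\operatorname{dist}$ between measures is the 1-Wasserstein distance. The eigenvalue distributions of $H$ and $H'$ are at distance at most $\|H-H'\|_1\le\|H-H'\|_2$. On sets with bounded second moment, $\operatorname{dist}$ metrizes weak convergence.

### C. The deformed semicircle law

For $w\ge0$ put

$$\ell(w)=\int_{\mathbb T}\log(1+wf)\,d\theta,\qquad \Phi(w)=\int_0^w e^{2\ell(w)-2\ell(s)}\,ds .$$

The function $\Phi$ increases strictly from $0$ to $\infty$. Let $\mu_f$ be the symmetric probability measure with

$$\int\frac{d\mu_f(x)}{x^2+\eta^2}=w_f(\eta):=\Phi^{-1}(\eta^{-2}),\qquad \eta>0. \tag{2}$$

Its existence is shown in Section IV.B. For $f\equiv1$ we have $\Phi(w)=w(1+w)$, and $\mu_f$ is the semicircle law $\mu_{\rm sc}$.

### D. Main results

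**Theorem 1 (criterion).** *Assume (S), let the filling be row-wise, and let $\mathcal N$ be an infinite set of sizes. Then $\mu_N\to\mu_f$ in probability along $\mathcal N$ if and only if, for all $h\ge0$ and $0<x\le1$,*

$$\frac1{xN}\sum_{0\le i<xN}C_{\tau_i}C_{\tau_i+h}\longrightarrow d_h\quad\text{in probability along }\mathcal N. \tag{3}$$

*If also $\mathbb EA^2=1$, then $\mu_N\to\mu_{\rm sc}$ in probability along $\mathcal N$ if and only if (3) holds with $A$ in place of $C$ and $\delta_{h0}$ in place of $d_h$.*

**Theorem 2 (resonant sizes).** *Assume (S), use the fold, and let $\mathcal B_\varepsilon=\{N:\operatorname{dist}(\mu_N,\mu_f)>\varepsilon\}$.*

*(a) Almost surely, for every $\varepsilon>0$ there is $k<\infty$ such that no interval $[M,2M]$ contains more than $k$ pairwise coprime elements of $\mathcal B_\varepsilon$. In particular, $\mathcal B_\varepsilon$ contains $O(\log X)$ primes up to $X$.*

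*(b) If every power $T^q$, $q\ge1$, is ergodic on $\mathcal D$, then almost surely every $\mathcal B_\varepsilon$ has density zero.*

*(c) If some $C_0C_h$ is not orthogonal to all non-constant eigenfunctions of $T$, then the full sequence $\mu_N$ does not converge in probability.*

**Theorem 3 (arbitrary fillings).** *Assume $B=0$ and take any fillings. Almost surely, along every sequence of sizes, $\mu_N\to\mu_{\rm sc}$ if and only if $\|\mathbb E[H_N(A)^2|\mathcal D]-I\|_1\to0$.*

For independent entries, the condition in Theorem 3 is the condition on row sums of variances studied in [14].

### E. Elementary facts

For $g\in L^1$, the following hold almost surely.

- **(E1)** $N^{-2}\sum_{0\le t<2N^2}|g_t|\to2\mathbb E|g|$. Hence $\limsup\|H_N(g)\|_2\le2\|g\|_{L^2}$ when $g\in L^2$.
- **(E2)** The sum of $|g_t|$ over any $o(N^2)$ of these times is $o(N^2)$.
- **(E3)** For a row-wise filling, $N^{-2}\sum_i\max_{I}|\sum_{j\in I}(g_{\tau_i+j}-\mathbb Eg)|\to0$, where $I$ ranges over the subintervals of $[i,N)$.

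The first is Birkhoff's theorem, and the second follows by truncation. The third is clear for $g=\psi\circ T-\psi$ with $\psi$ bounded. These functions are dense among the centered elements of $L^1$, so (E1) gives the general case.

Call a variable *elementary* if it equals $\mathbb E[g|\mathcal F_m]-\mathbb E[g|\mathcal F_{-m-1}]$ for some $m\ge0$ and bounded $g$. Its translates at distance greater than $2m$ are orthogonal given $\mathcal D$. By martingale convergence, elementary variables are dense in $\{g\in L^p:\mathbb E[g|\mathcal D]=0\}$ for $p=1,2$. In particular $\sigma_C$ is a limit, in total variation, of absolutely continuous measures.

## III. A variational formula for the eigenvalue distribution

In this section the filling is arbitrary. We describe a measure through

$$\Lambda_\eta(\mu)=\tfrac12\int\log(x^2+\eta^2)\,d\mu(x),\qquad\eta>0 .$$

This functional is Lipschitz for $\operatorname{dist}$, and the function $\eta\mapsto\Lambda_\eta(\mu)$ determines a symmetric $\mu$.

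### A. The functional

Call a linear map $\mathcal S$ on real symmetric matrices *admissible* if it is self-adjoint for the trace inner product and preserves positive semidefiniteness. For $V>0$ define

$$J(V)=\eta\langle V\rangle-\langle\log V\rangle-1+\tfrac12\langle V\mathcal S[V]\rangle,\qquad \Delta(V)=\eta+\mathcal S[V]-V^{-1}.$$

Let $J^*=\inf J$ and $s=\langle\mathcal S[I]\rangle$. Write $\|\mathcal S\|_{\infty\to1}=\sup_{\|V\|\le1}\|\mathcal S[V]\|_1$.

**Lemma 4.** *Let $\mathcal S$ be admissible.*

*(a) The infimum is attained at some $V\le1/\eta$, and $0\le J^*-\log\eta\le s/(2\eta^2)$. Replacing $\mathcal S$ by an admissible $\mathcal S'$ changes $J^*$ by at most $\|\mathcal S-\mathcal S'\|_{\infty\to1}/(2\eta^2)$.*

*(b) If $0<c\le W\le1/\eta$, then $J(W)-J^*\le\eta^{-1}(1-\log(c\eta))\|\Delta(W)\|_1$.*

*(c) If $0<W\le1/\eta$ and $0<t\le\frac12$, then*
$$t\eta\|W\Delta(W)W\|_1\le J(W)-J^*+t^2(1+s/\eta^2).$$

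*(d) Consider a sequence of admissible maps with $s$ bounded. Suppose that for every $\eta$ there are $W_N$ with $J_N(W_N)-J_N^*\to0$ and $\langle W_N\rangle\to p(\eta)$, where $p$ is continuous. Then $J_N^*$ converges to the primitive of $p$ that equals $\log\eta+o(1)$ as $\eta\to\infty$.*

*Proof.* (a) The quadratic term is nonnegative, and $\eta v-\log v-1\ge\log\eta$ tends to infinity as $v\to0$ or $v\to\infty$. So a minimizer exists. It satisfies $\Delta(V)=0$, whence $V\le1/\eta$. Testing with $I/\eta$ gives the upper bound. Testing each functional with the minimizer of the other gives the last claim.

(b) Let $V$ be a minimizer. Write $W^{-1/2}VW^{-1/2}=\sum w_ip_i$ with orthogonal rank-one projections $p_i$, so that $w_i\le1/(c\eta)$. Put

$$P_i=W^{1/2}p_iW^{1/2},\quad \eta_i=\eta\operatorname{Tr}P_i,\quad s_{ij}=\operatorname{Tr}P_i\mathcal S[P_j]\ge0,\quad r_i=\eta_i+\sum_js_{ij}.$$

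Then $r_i-1=\operatorname{Tr}P_i\Delta(W)$, so $\delta:=\sum|r_i-1|\le N\|\Delta(W)\|_1/\eta$. Moreover,

$$N(J(V)-J(W))=\sum_i\eta_i(w_i-1)+\tfrac12\sum_{i,j}s_{ij}(w_iw_j-1)-\sum_i\log w_i .$$

For $x>0$ and $0\le\lambda\le1$ we have $x-1\ge\lambda\log x-(1-\lambda)$. Apply this to $w_i$ with $\lambda_i=\min(1,1/r_i)$, and to $w_iw_j$ with $\lambda_i\lambda_j$. Since $1-\lambda_i\lambda_j\le(1-\lambda_i)+(1-\lambda_j)$, we obtain

$$N(J(V)-J(W))\ge-\sum_i(1-r_i')\log w_i-\sum_i(r_i-1)_+ ,$$

where $r_i'=\lambda_i\eta_i+\sum_j\lambda_i\lambda_js_{ij}\le1$. The same bound on $1-\lambda_i\lambda_j$ gives $\sum(r_i-r_i')\le2\sum(r_i-1)_+$, and hence $\sum(1-r_i')\le\delta$. The right side is therefore at least $-\delta(1-\log(c\eta))$.

(c) Let $Z$ be the sign of the symmetric matrix $W\Delta(W)W$, and let $Y=\eta W^{1/2}ZW^{1/2}$, so that $\|Y\|\le1$. Test $J$ at $W^{1/2}(I-tY)W^{1/2}$. The term linear in $t$ is $-t\eta\|W\Delta(W)W\|_1$. For the remainder, use $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, and $|\langle R\mathcal S[R]\rangle|\le s\|R\|^2$. The last bound follows from the spectral decomposition of $R$.

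(d) The functions $J_N^*(\eta)$ are concave and obey the bounds in (a), so they have locally uniform subsequential limits. Any such limit $F$ satisfies $F(\eta')\le F(\eta)+(\eta'-\eta)p(\eta)$. Hence $F'=p$, and (a) fixes the constant. ∎

### B. Gaussian matrices

**Lemma 5.** *Let $H$ be a sequence of centered real symmetric Gaussian matrices such that, for a fixed $\kappa$ and all matrices $Y$,*

$$\mathbb E|\operatorname{Tr}YH|^2\le\kappa N^{-1}\operatorname{Tr}YY^*. \tag{4}$$

*Let $\nu_N$ be the mean eigenvalue distribution, and let $\mathcal S[V]=\mathbb E\,HVH$. Then $\Lambda_\eta(\nu_N)-J^*\to0$ for every $\eta$, and $\int x^4d\nu_N\le3\kappa^2$.*

*Proof.* Write $H=\sum_a\gamma_aM_a$ with at most $N^2$ independent standard Gaussians $\gamma_a$. The symmetric matrices $M_a$ can be taken trace-orthogonal, with $\operatorname{Tr}M_a^2\le\kappa/N$. By (4), $\mathcal S[I]\le\kappa$. Wick's formula gives $\mathbb E\langle H^4\rangle\le3\langle\mathcal S[I]^2\rangle\le3\kappa^2$.

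As an operator on matrices, $\mathcal S$ has squared Hilbert–Schmidt norm $\sum_{a,b}(\operatorname{Tr}M_aM_b)^2\le\kappa^2$. Let $G=(\mathrm i\eta-H)^{-1}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{Tr}YG\le\kappa N^{-1}\eta^{-4}\operatorname{Tr}YY^*$. These two bounds together give

$$\mathbb E\|\mathcal S[G-\mathbb EG]\|_2^2\le\kappa^3\eta^{-4}N^{-2}.$$

Integration by parts gives $\mathrm i\eta\,\mathbb EG=I+\mathbb E\,\mathcal S[G]G$. Since $H$ and $-H$ have the same law, $\mathbb EG=-\mathrm iW$ with $W=\eta\,\mathbb E(\eta^2+H^2)^{-1}$. Thus $\|(\eta+\mathcal S[W])W-I\|_2=O(1/N)$.

Operator convexity of the inverse gives $\eta/(\eta^2+\kappa)\le W\le1/\eta$. By Lemma 4(b), $J(W)-J^*\to0$. Finally, $\langle W\rangle=\partial_\eta\Lambda_\eta(\nu_N)$, so Lemma 4(d) applies along any subsequence on which $\nu_N$ converges. ∎

### C. The formula for the time series

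Given $\mathcal D$, let $\tilde C$ be a centered Gaussian process with covariance $\mathbb E[C_sC_t|\mathcal D]$. Let $\nu_N$ now be the eigenvalue distribution of $H_N(\tilde C)$, averaged over the Gaussian variables only. It is symmetric. The following is proved in Appendix A.

**Lemma 6.** *Almost surely, the distance between $\nu_N$ and the eigenvalue distribution of $H_N(C)$ tends to zero.*

Define $\mathcal S_N[V]=\mathbb E[H_N(C)VH_N(C)|\mathcal D]$. If $\mathcal S_N'$ is built from another variable $C'$, the Cauchy–Schwarz inequality and (E1) give

$$\limsup_N\|\mathcal S_N-\mathcal S_N'\|_{\infty\to1}\le4\|C-C'\|_{L^2}\big(\|C\|_{L^2}+\|C'\|_{L^2}\big). \tag{5}$$

Couple $\tilde C$ and $\tilde C'$ using the joint conditional covariance of $(C,C')$. The Hoffman–Wielandt inequality and (E1) then bound the quadratic Wasserstein distance:

$$\limsup_N\operatorname{dist}_2(\nu_N,\nu_N')\le2\|C-C'\|_{L^2}. \tag{6}$$

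For elementary $C'$ the conditional covariance is bounded and has finite range, so $H_N(\tilde C')$ satisfies (4). Let $C'\to C$ along a sequence of elementary variables. Lemma 4(a) and Lemma 5 show that almost surely, for every $\eta$,

$$\Lambda_\eta(\nu_N)-J_N^*\longrightarrow0, \tag{7}$$

where $J_N$ is the functional of $\mathcal S_N$.

*Proof of Theorem 3.* Let $v>0$ solve $1/v=\eta+v$. Differentiation in $\eta$ shows that $\Lambda_\eta(\mu_{\rm sc})=\eta v-\log v-1+v^2/2$. For $W=vI$ we have

$$\Delta(W)=v(\mathcal S_N[I]-I),\qquad J_N(W)=\Lambda_\eta(\mu_{\rm sc})+\tfrac12v^2(s-1).$$

If $\|\mathcal S_N[I]-I\|_1\to0$, then Lemma 4(b), (7) and Lemma 6 give $\mu_N\to\mu_{\rm sc}$.

Conversely, suppose $\mu_N\to\mu_{\rm sc}$, so that $\nu_N\to\mu_{\rm sc}$. By (6) and the fourth moment bound in Lemma 5, $s=\int x^2d\nu_N\to1$. So $J_N(W)-J_N^*\to0$ by (7), and Lemma 4(c) gives $\|\Delta(W)\|_1\to0$. ∎

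## IV. Deformed semicircle law and the resonance criterion

We now assume (S) and a row-wise filling. By Appendix B, $\|H_N(B)\|_1\to0$ almost surely. Hence $\operatorname{dist}(\mu_N,\nu_N)\to0$, and (7) holds for $\mu_N$. Below, $\varepsilon_L$ denotes deterministic numbers that tend to zero as $L\to\infty$. They may depend on $\eta$ and change from line to line.

### A. Truncation of the lags

Let $\phi_h=(1-|h|/L)_+$, and let $f_L=\sum_h\phi_hd_he(h\theta)$ be the Fejér mean of $f$. Then $f_L\ge0$ and $f_L\to f$ in $L^1$. Define

$$K_i(j,l)=\frac{\phi_{l-j}}N\,c^{\,l-j}_{\tau_i+j}\,\mathbf 1_{j,l>i},\qquad \mathcal S^L[V]=\sum_i\Big(V_{ii}K_i+\operatorname{Tr}(K_iV)\,\mathbf e_i\mathbf e_i^{\mathsf T}\Big).$$

Let $\bar K_i$ and $\bar{\mathcal S}^L$ be their expectations, obtained by replacing $c^h$ with $d_h$. Let $J^L$ and $\bar J^L$ be the corresponding functionals.

Without the factor $\phi$, the matrix $K_i$ is $\mathbb E[x_ix_i^{\mathsf T}|\mathcal D]$, where $x_i$ is the part of row $i$ of $H_N(C)$ to the right of the diagonal. Multiplication by $\phi_{l-j}$ is an average of conjugations by diagonal unitaries. It therefore preserves positivity and does not increase the trace norm or the operator norm. So $\mathcal S^L$ and $\bar{\mathcal S}^L$ are admissible. Both satisfy (5) for every $L$, because

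$$\operatorname{Tr}|xx^{\mathsf T}-x'x'^{\mathsf T}|\le|x-x'|\,(|x|+|x'|).$$

Suppose that $C$ is elementary, so that $\|K_i\|\le\kappa/N$ with $\kappa$ independent of $L$. Deleting the entries within $2m$ of the diagonal changes the maps by $o(1)$ and makes distinct rows conditionally orthogonal. Then $\mathcal S_N[V]$ is given by the formula for $\mathcal S^L[V]$ with $\phi\equiv1$, plus $\sum_iK_iV\mathbf e_i\mathbf e_i^{\mathsf T}$ and its transpose. Each extra term has $\|\cdot\|_2\le\kappa\|V\|/N$. Inserting $\phi$ costs $O(1/L)$.

For general $C$, approximation through (5) gives $\limsup_N\|\mathcal S_N-\mathcal S^L\|_{\infty\to1}\le\varepsilon_L$. Hence

$$\limsup_N|\Lambda_\eta(\mu_N)-\inf J^L|\le\varepsilon_L. \tag{8}$$

### B. A test matrix

#### i. The continuum equation

Use $f_L$ in the definitions of $\ell$ and $\Phi$. Put $w=w_{f_L}(\eta)$ and $\beta=\eta e^{\ell(w)}$. For $0\le x\le1$ define $y,u,a,v$ by

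$$\beta^2\int_0^{y(x)}e^{-2\ell(s)}ds=x,\qquad u=\beta e^{-\ell(y)},\qquad a=yu,\qquad v(x,\theta)=\frac1{u(x)+a(x)f_L(\theta)} .$$

By (2), $y(1)=w$. Also $y'=u^{-2}$, and differentiation gives

$$a'=\int v\,d\theta,\qquad u'=-\int f_Lv\,d\theta,\qquad a(0)=0,\qquad u(1)=\eta,\qquad a(1)=\eta w. \tag{9}$$

The function $v$ is smooth and satisfies $0<v\le1/\eta$.

#### ii. The matrix and its residual

Split the indices into consecutive blocks of length of order $\sqrt N$. Let $W$ be block diagonal, with the block starting at $j_0$ equal to the Toeplitz matrix of the symbol $v(j_0/N,\cdot)$. Then $\min v\le W\le1/\eta$.

Write $\approx$ for a difference that is $o(1)$ in $\|\cdot\|_1$. For this it suffices that the absolute values of the entries sum to $o(N)$. We evaluate the three parts of $\Delta=\eta+\mathcal S^L[W]-W^{-1}$.

*The inverse.* The symbol $1/v$ is a trigonometric polynomial of degree less than $L$. So $W^{-1}$ differs from the block Toeplitz matrix of $1/v$ by a bounded matrix of rank $O(L\sqrt N)$. Hence $W^{-1}\approx$ the band matrix with $(j,j+h)$ entry $u(j/N)\delta_{h0}+a(j/N)\phi_hd_h$.

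*The row term.* For $|h|<L$, the entry $W_{j,j+h}$ is the $h$-th Fourier coefficient of $v(j/N,\cdot)$ up to $O(N^{-1/2})$, except for $O(L\sqrt N)$ values of $j$. By (E1)–(E3), summation by parts and (9),

$$\frac1N\sum_i\big|\operatorname{Tr}(K_iW)+\eta-u(i/N)\big|\longrightarrow0. \tag{10}$$

*The column term.* We have $W_{ii}=a'(i/N)+O(N^{-1/2})$. By (E1) and (E2), $\sum_iW_{ii}K_i\approx$ the band matrix with entries $\phi_hN^{-1}\sum_{i<j}a'(i/N)c^h_{\tau_i+j}$.

Combining the three parts gives $\Delta\approx Z$, where

$$Z_{j,j+h}=\phi_hz_j^h,\qquad z_j^h=\frac1N\sum_{i<j}a'(i/N)\big(c^h_{\tau_i+j}-d_h\big). \tag{11}$$

#### iii. The value of the functional

For $\bar{\mathcal S}^L$ the same computation gives $Z=0$. Also $\langle W\rangle\to a(1)=\eta\,w_{f_L}(\eta)$. By Lemma 4(b,d), $\bar J^L(W)$ and $\inf\bar J^L$ both converge to the normalized primitive of $\eta\,w_{f_L}(\eta)$.

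Apply Lemma 5 to the Gaussian matrix whose rows above the diagonal are independent with covariances $\bar K_i$. As in Section IV.A, its map differs from $\bar{\mathcal S}^L$ by $O(1/N)$. Its mean eigenvalue distribution therefore converges to a symmetric law that satisfies (2) for $f_L$. So $\mu_{f_L}$ exists, has second moment at most $d_0$, and the primitive is $\Lambda_\eta(\mu_{f_L})$.

Since $f_L\to f$ in $L^1$, we have $w_{f_L}\to w_f$. Hence $\mu_f$ exists and $\mu_{f_L}\to\mu_f$.

Finally, $\frac12\langle W\mathcal S^L[W]\rangle=N^{-1}\sum_iW_{ii}\operatorname{Tr}(K_iW)$ involves only the row term, and (10) holds for both $K_i$ and $\bar K_i$. So almost surely, **along all sizes**,

$$J^L(W)\longrightarrow\Lambda_\eta(\mu_{f_L}). \tag{12}$$

### C. Sufficiency

Define the column discrepancy

$$R_N(g)=\frac1{N^2}\sum_{j<N}\ \max_{r\le j}\Big|\sum_{i<r}(g_{\tau_i+j}-\mathbb Eg)\Big| .$$

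**Proposition 7.** *Assume (S) and a row-wise filling. Almost surely:*

*(a) $\limsup_N\Lambda_\eta(\mu_N)\le\Lambda_\eta(\mu_f)$ for every $\eta$.*

*(b) $\mu_N\to\mu_f$ along every sequence of sizes on which $R_N(c^h)\to0$ for all $h\in\mathbb Z$.*

*Proof.* Part (a) follows from (8) and (12).

For (b), summation by parts gives $N^{-1}\sum_j|z_j^h|=O(R_N(c^h))$, so $\|\Delta\|_1\to0$. By Lemma 4(b) and (12), $\inf J^L\to\Lambda_\eta(\mu_{f_L})$. Letting $L\to\infty$ in (8) gives $\Lambda_\eta(\mu_N)\to\Lambda_\eta(\mu_f)$. All limit points of $\mu_N$ are symmetric, so they equal $\mu_f$. ∎

We next restate (3). The variable $C_0C_h-c^h$ is an $L^1$ limit of elementary variables. The $\tau_i$ are distinct, so the sum of an elementary variable over these times has variance $O(N)$. By uniform integrability, (3) is therefore equivalent to

$$\mathbb E\Big|\frac1N\sum_{i<xN}(c^h_{\tau_i}-d_h)\Big|\longrightarrow0\qquad(h\in\mathbb Z,\ 0<x\le1). \tag{13}$$

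Negative $h$ are covered by stationarity, since $c^{-h}=c^h\circ T^{-h}$.

Assume (13), and put $g=c^h-d_h$. In the definition of $R_N$, round $r$ down to a grid of spacing $N/k$, and split $g$ at height $b$ in the rounding error. Stationarity gives

$$\limsup\mathbb ER_N(c^h)\le b/k+\mathbb E\big[|g|\mathbf 1_{|g|>b}\big].$$

Thus $\mathbb ER_N(c^h)\to0$. Every subsequence of $\mathcal N$ then has a further subsequence on which all $R_N(c^h)\to0$ almost surely. By Proposition 7(b), $\mu_N\to\mu_f$ in probability along $\mathcal N$.

### D. Necessity

It suffices to prove (13) along a subsequence on which $\mu_N\to\mu_f$ almost surely. Take $\eta=1$. By (8) and (12), $\limsup(J^L(W)-\inf J^L)\le\varepsilon_L$. So Lemma 4(c) gives

$$\limsup\|W\Delta W\|_1\le\varepsilon_L .$$

We must remove the factors $W$, whose lower bound depends on $L$. By (9), $a\le1$ and $u\le1+d_0$, so $\limsup\langle W^{-1}\rangle\le1+2d_0$. Let $P$ be the spectral projection of $W$ on $[1/b,1]$. Then $\langle I-P\rangle\le\langle W^{-1}\rangle/b$, and

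$$\|\Delta\|_1\le b^2\|W\Delta W\|_1+2\|(I-P)\Delta\|_1 .$$

We have $\Delta\approx(\mathcal S^L-\bar{\mathcal S}^L)[W]$. Given $\delta>0$, use (5) to choose an elementary $C'$ for which the corresponding matrix $\Delta'$ satisfies $\limsup\|\Delta-\Delta'\|_1\le\delta$ for every $L$. Then $\|\Delta'\|\le4\kappa$, with $\kappa$ depending only on $C'$. Hence

$$\limsup\|\Delta\|_1\le b^2\varepsilon_L+2\delta+8\kappa(1+2d_0)/b .$$

Choose $\delta$ small, then $b$ large, then $L$ large. This shows that $\limsup\|\Delta\|_1\le\varepsilon_L$.

Extracting one diagonal of a matrix does not increase its trace norm. So for $L\ge2|h|$, (11) and (E2) give $\limsup N^{-1}\sum_j|z_j^h|\le\varepsilon_L$. These averages are dominated by ergodic averages of $2|c^h-d_h|$, which converge in $L^1$. The same bound therefore holds for their expectations. By stationarity,

$$\rho_j:=\mathbb E|z_j^h|=\mathbb E\Big|\frac1N\sum_{i<j}a'(i/N)(c^h_{\tau_i}-d_h)\Big| .$$

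Since $\rho_0=0$ and $|\rho_{j+1}-\rho_j|\le2d_0/N$, a small mean forces a small maximum. Thus $\limsup\max_j\rho_j\le\varepsilon_L$.

By (9) and Jensen's inequality, $a'\ge1/(1+2d_0)$ and $|a''|\le2d_0$. So $1/a'$ is bounded and Lipschitz, uniformly in $L$. Summation by parts removes the weight $a'$, and bounds the upper limit of the left side of (13) by $\varepsilon_L$. That side does not depend on $L$, so (13) follows.

### E. The semicircle case

Let $\mathbb EA^2=1$, so that $\int f\le1$. Unless $f=1$ almost everywhere, strict concavity gives

$$\ell'(w)=\int\frac f{1+wf}\,d\theta<\frac1{1+w}\qquad(w>0).$$

Then $\Phi(w)<w(1+w)$ and $w_f>w_1$, so

$$\Lambda_\eta(\mu_{\rm sc})-\Lambda_\eta(\mu_f)=\int_\eta^\infty t\,\big(w_f(t)-w_1(t)\big)\,dt>0 .$$

By Proposition 7(a), convergence to $\mu_{\rm sc}$ along $\mathcal N$ thus forces $f=1$, and hence $B=0$. In other words, correlation and resonance cannot cancel each other.

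Conversely, suppose the stated condition on $A$ holds. Taking expectations gives $\mathbb EA_0A_h=\delta_{h0}$, so $f=1$, and $B=0$ by (S). In both directions the claim now reduces to the first part. This completes the proof of Theorem 1. ∎

## V. Resonant sizes and the large sieve

### A. Proof of Theorem 2

We use the large sieve in the following form [13]. If $S(\theta)=\sum_{t\in I}a_te(t\theta)$ for an interval $I$ of integers, then

$$\sum_{q\le Q}\ \sum_{\substack{p\bmod q\\ (p,q)=1}}|S(p/q)|^2\le(|I|+Q^2)\sum_{t\in I}|a_t|^2. \tag{14}$$

Fix a sample point at which Proposition 7 holds, and fix $\varepsilon$. There is an integer $n$ such that every $N\ge n$ in $\mathcal B_\varepsilon$ has $R_N(c^h)>1/n$ for some $|h|\le n$. Otherwise a diagonal sequence would contradict Proposition 7(b).

The properties claimed in (a) and (b) are preserved by finite unions. By (E1), an $L^1$-small change of $c^h$ changes $R_N$ only slightly for all large $N$. It therefore suffices to prove these properties for the set $\{N:R_N(g)>\delta\}$, where $g$ is $\mathcal D$-measurable, $\mathbb Eg=0$ and $|g|\le b$. Only countably many $g$ and $\delta$ are needed.

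Choose an integer $k>16b/\delta$. Cut $[0,4M^2)$ into $k$ intervals $I$ of nearly equal length, and put

$$S_I(\theta)=\sum_{t\in I}g_te(t\theta),\qquad \mathcal E_q=M^{-4}\sum_I\sum_{\substack{p\bmod q\\(p,q)=1}}|S_I(p/q)|^2 .$$

By (14) with $Q=2M$,

$$\sum_{q\le2M}\mathcal E_q\le32b^2. \tag{15}$$

Let $M\le N\le2M$. For the fold, the inner sum in $R_N(g)$ runs over $t\in[0,rN)$ with $t\equiv j\pmod N$. This range consists of some whole intervals $I$ and part of one more. The part contributes at most $b(4N/k+2)$. For a whole interval, the Cauchy–Schwarz inequality and Parseval's identity modulo $N$ give

$$\sum_{j\bmod N}\Big|\sum_{t\in I,\ t\equiv j}g_t\Big|\le\Big(\sum_{p\bmod N}|S_I(p/N)|^2\Big)^{1/2}.$$

Sum over $I$ and reduce each fraction $p/N$ to lowest terms. This gives

$$R_N(g)\le\Big(k\sum_{q\mid N}\mathcal E_q\Big)^{1/2}+b\Big(\frac4k+\frac2N\Big).$$

So for large $M$,

$$R_N(g)>\delta\quad\Longrightarrow\quad\sum_{q\mid N}\mathcal E_q>\frac{\delta^2}{4k}. \tag{16}$$

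*Part (a).* Birkhoff's theorem gives $\mathcal E_1\to0$ almost surely as $M\to\infty$. Pairwise coprime integers share no divisor other than $1$. By (15) and (16), for large $M$ at most $256kb^2/\delta^2$ pairwise coprime $N\in[M,2M]$ have $R_N(g)>\delta$. The finitely many remaining $M$ affect only the constant.

*Part (b).* Birkhoff's theorem for $T^q$ gives $\mathcal E_q\to0$ for every fixed $q$. For any $Q$, (15) gives

$$\frac1M\sum_{M\le N\le2M}\ \sum_{q\mid N}\mathcal E_q\le2\sum_{q\le Q}\mathcal E_q+\frac{64b^2}Q .$$

So the left side tends to zero, and (16) gives density zero.

*Part (c).* Let $\chi\circ T=e(\alpha)\chi$ with $|\chi|=1$, $\alpha\notin\mathbb Z$ and $\lambda=\mathbb E[\bar\chi\,C_0C_h]\ne0$. Then

$$\mathbb E\Big[\bar\chi\sum_{i<N/6}(C_{iN}C_{iN+h}-d_h)\Big]=\lambda\sum_{i<N/6}e(\alpha Ni).$$

Infinitely many $N$ satisfy $\|N\alpha\|_{\mathbb T}\le1/N$. For these, each term $e(\alpha Ni)$ has real part at least $\frac12$. So (3) fails, and $\mu_N$ does not converge to $\mu_f$.

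On the other hand, by (a) and bounded convergence, the mean of $\mathbb P(p\in\mathcal B_\varepsilon)$ over primes $p\in[M,2M]$ tends to zero. So $\mu_N\to\mu_f$ in probability along some sequence of primes, and no other limit is possible. ∎

### B. Cases without resonance

**Corollary 8.** *Assume (S). For a row-wise filling, $\mu_N\to\mu_f$ almost surely along all $N$ if every $c^h$ is constant, and in particular if $\mathcal D$ is trivial. Convergence holds in probability along all $N$ in each of the following cases.*

*(i) The filling is row-wise and $T$ is mixing on $\mathcal D$.*

*(ii) The filling is packed and every $T^q$, $q\ge1$, is ergodic on $\mathcal D$.*

*(iii) The rows start at $\tau_i=iN+\epsilon_1+\dots+\epsilon_i$, where the $\epsilon_i$ are independent fair bits, independent of the series.*

*Proof.* Constants have $R_N=0$, so Proposition 7(b) gives the first claim.

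For the rest, by (13) and density it suffices to consider centered $g\in L^2(\mathcal D)$ and $r=\lceil xN\rceil$. We must show that

$$\mathbb E\Big|\frac1r\sum_{i<r}g_{\tau_i}\Big|^2=\int\mathbb E\Big|\frac1r\sum_{i<r}e(\theta\tau_i)\Big|^2d\sigma_g(\theta)\longrightarrow0 .$$

In (i), expand the square on the left and use that the $\tau_i$ are distinct. This is the Blum–Hanson argument.

In (ii), $\sigma_g$ gives no mass to the rationals. For irrational $\theta$, Weyl's estimate shows that the integrand tends to zero, uniformly in the linear coefficient of $\tau_i$.

In (iii), the integrand is at most $r^{-2}\sum_{i,i'}|\cos\pi\theta|^{|i-i'|}$, and $\sigma_g(\{0\})=0$. The argument of Section IV.C then applies on the product space, where Proposition 7 holds by Fubini's theorem. ∎

## VI. Application to models of time series

### A. Seasonal volatility

Consider the fold of (1), with $U$ uniform on the closure of $\alpha\mathbb Z$ in $\mathbb T$ and independent of $(\xi_t)$. Take $\mathcal F_t=\sigma(U,\xi_s:s\le t)$, so that $\mathcal D=\sigma(U)$ and $B=0$. The matrix $\mathbb E[H_N^2|\mathcal D]-I$ is diagonal, with entries

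$$N^{-1}\operatorname{Re}\big(e(U+\alpha j)D_j\big)+O(1/N),\qquad D_j=\sum_{i<j}e(\alpha Ni).$$

If $N\|N\alpha\|_{\mathbb T}\to\infty$, these entries tend to zero uniformly.

If $N\|N\alpha\|_{\mathbb T}\le k$, then $|D_j|\ge j/2$ for $j\le N/(6k)$. For rational $\alpha$ we even have $D_j=j$ once $N$ is large. Since $D_j/N$ varies slowly while $U+\alpha j$ equidistributes, the mean absolute value of the entries stays bounded below.

By Theorem 3, almost surely, the semicircle law holds exactly along the sequences with $N\|N\alpha\|_{\mathbb T}\to\infty$.

This shows that Theorem 2(a) has the right form. For the golden ratio the Fibonacci numbers are resonant, and every interval $[M,2M]$ contains one. For $\alpha=1/q$ every multiple of $q$ is resonant, so coprimality cannot be omitted.

The sizes used for the data in [1] are powers of two, so they would all resonate with a volatility period such as 8 or 32. We do not claim that this affected those data. Under (S) there are two ways to exclude the effect. One may average $\mu_N$ over a growing number of primes in $[M,2M]$, which converges almost surely by Theorem 2(a). Or one may use the random gaps of Corollary 8(iii).

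### B. Power law correlation

Let $\int f=1$ and $f\in L^2$. Expanding the identity $\Phi'=1+2\ell'\Phi$ at zero and inverting gives

$$\int x^4d\mu_f=2+\frac23\Big(\int f^2-1\Big)=2+\frac43\sum_{h\ge1}d_h^2,$$

which is the value found in [1]. The scalar equation proposed in [2, Eq. (7)] has fourth moment $2+2\sum d_h^2$, so it describes a different law.

Suppose that $\mu_f$ has compact support. Then $\Phi$ extends analytically to a neighborhood of zero, and so does $\ell'=(\Phi'-1)/(2\Phi)$. The Taylor coefficients of $\ell'$ are $(-1)^k\int f^{k+1}$, so $f$ is bounded.

The Gaussian series with $d_h=(1+|h|)^{-\gamma}$ has a spectral density, so it is a moving average of i.i.d. variables. For $0<\gamma\le1$ this density is unbounded, because its Fejér means diverge at zero. By Corollary 8, the largest eigenvalue then tends to infinity almost surely. This includes the range $\frac12<\gamma\le1$, where [1] expected it to remain finite.

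### C. A deterministic white noise

Hypothesis (S) cannot be dropped from Theorem 2. Let $U,U'$ be independent and uniform on $\mathbb T$, let $\alpha$ be irrational, and put

$$A_t=\sqrt2\cos2\pi(\alpha t^2+Ut+U').$$

This series is generated by the skew-shift, all of whose nonzero powers are ergodic. It is uncorrelated, so $f\equiv1$.

Choose $\alpha$ with $|\alpha-p/q|\le q^{-13}$ for infinitely many fractions $p/q$, and let $q^2\le N\le q^3$. Replacing $\alpha$ by $p/q$ changes each $A_t$ used in the fold by $O(1/q)$. After this replacement, the array $(A_{iN+j})$ has rank at most $2q$.

Cut the upper triangle into $k$ rectangles and $O(N^2/k)$ remaining entries. This gives

$$\|H_N(A)\|_1=O\big(\sqrt{qk/N}+k^{-1/2}+1/q\big),$$

which tends to zero for $k=\lfloor\sqrt q\rfloor$. So $\mu_N$ approaches $\delta_0$ on the whole of these ranges of sizes.

## VII. Concluding Remarks

For an ergodic series of finite variance satisfying (S), the folded spectrum is determined by the spectral density except at resonant sizes. At the other sizes, fat tails with finite variance and volatility clustering leave no trace in the limit. Resonance is characterized exactly by (3), and the large sieve confines it to boundedly many coprime sizes in each dyadic range. This justifies, in the limit of large $N$, the interpretation proposed in [1], and it identifies the situation in which that interpretation fails.

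Our results concern the global eigenvalue distribution, and they give no rate of convergence. They do not cover a deterministic part whose spectrum has an absolutely continuous component. Section VI.C shows that the conclusion can fail there. The semicircle law is known for certain matrices built from many skew-shift orbits [15]. We do not know whether it holds for a single folded orbit of a generic cubic phase or of a horocycle flow.

## Appendix A. Gaussian replacement

We prove Lemma 6. By (E1) and (6), we may assume that $C=\mathbb E[g|\mathcal F_m]-\mathbb E[g|\mathcal F_{-m-1}]$ is elementary. For $|k|\le m$ put

$$\xi^k=\big(\mathbb E[g|\mathcal F_k]-\mathbb E[g|\mathcal F_{k-1}]\big)\circ T^{-k}.$$

The vector $\xi=(\xi^k)$ is bounded and $\mathcal F_0$-measurable, and $\mathbb E[\xi|\mathcal F_{-1}]=0$. Since $C_t=\sum_k\xi^k_{t+k}$, we can write $H_N(C)=\sum_sX_s(\xi_s)$ with $O(N^2)$ terms. Each $X_s$ is linear, and $X_s(y)$ has at most $4m+2$ nonzero entries, each of size at most $|y|N^{-1/2}$.

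Let $\Gamma=\mathbb E[\xi\xi^{\mathsf T}|\mathcal D]$. Given the sample point, let $\zeta_s$ be independent centered Gaussian vectors with covariances $\Gamma_s$. Then $\sum_sX_s(\zeta_s)$ has the law of $H_N(\tilde C)$. Fix $z\notin\mathbb R$ and put

$$F_s(Y)=\mathbb E_\zeta\Big\langle\Big(z-Y-\sum_{r>s}X_r(\zeta_r)\Big)^{-1}\Big\rangle,\qquad Y_s=\sum_{r\le s}X_r(\xi_r).$$

The function $F_s$ is $\mathcal D$-measurable. Its derivatives of order $p$ in directions $X_r(y)$, $|y|\le1$, are $O(N^{-1-p/2})$ uniformly in $Y$. The difference of the two Stieltjes transforms is $\sum_s\big(F_s(Y_s)-F_{s-1}(Y_{s-1})\big)$.

Since $F_{s-1}(Y)=\mathbb E_\zeta F_s(Y+X_s(\zeta_s))$, Taylor's formula writes this difference as

$$\sum_s\mathbf l_s\cdot\xi_s+\sum_s\operatorname{Tr}Q_s(\xi_s\xi_s^{\mathsf T}-\Gamma_s)+O(N^{-1/2}).$$

Here $\mathbf l_s=O(N^{-3/2})$ and $Q_s=O(N^{-2})$ are the Taylor coefficients at $Y_{s-1}$, and they are $\mathcal F_{s-1}$-measurable. The first sum is a martingale. By Azuma's inequality and the Borel–Cantelli lemma, it tends to zero almost surely.

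Fix $n\ge1$. In the second sum, evaluate $Q_s$ at $Y_{s-n}$ instead. This costs $O(nN^{-1/2})$ in total and makes $Q_s$ measurable for $\mathcal F_{s-n}$. Write

$$\xi\xi^{\mathsf T}-\Gamma=\big(\xi\xi^{\mathsf T}-\mathbb E[\xi\xi^{\mathsf T}|\mathcal F_{-n}]\big)+\Psi^{(n)}.$$

The first part yields $n$ martingales, one for each residue of $s$ modulo $n$. They tend to zero almost surely, again by Azuma's inequality. By Birkhoff's theorem, the contribution of the second part has upper limit $O(\mathbb E|\Psi^{(n)}|)$. This tends to zero as $n\to\infty$, by reverse martingale convergence.

Thus, almost surely, the difference of the Stieltjes transforms tends to zero on a countable dense set of $z$. The second moments are bounded by (E1), and the lemma follows. ∎

## Appendix B. The singular part

We show that $\|H_N(B)\|_1\to0$ almost surely under (S), for a row-wise filling. The diagonal is negligible by (E2). So it suffices to treat $X(B)$, where $X(g)$ denotes the strict upper triangle of $H_N(g)$.

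The measure $\sigma_B$ is carried by a symmetric Lebesgue null set. Approximate the indicator of this set in $L^2(\sigma_B+d\theta)$. This gives a real even trigonometric polynomial $p=\sum_kp_ke(k\theta)$ with

$$\int|1-p|^2d\sigma_B\le\delta^2,\qquad\int p^2\,d\theta\le\delta^2 .$$

Let $B'=\sum_kp_kB_k$, so that $\|B-B'\|_{L^2}\le\delta$. Let $\Pi$ be the Toeplitz matrix of $p$, so that $\|\Pi\|_2\le\delta$.

The $(i,j)$ entries of $X(B')$ and $X(B)\Pi$ agree unless $j$ is within $\deg p$ of $i$ or of $N$. By (E2), $\|X(B')-X(B)\Pi\|_2\to0$. Since $\|X(B)\Pi\|_1\le\|X(B)\|_2\|\Pi\|_2$, (E1) gives

$$\limsup_N\|X(B)\|_1\le2\delta+2\delta\|B\|_{L^2}.$$

Letting $\delta\to0$ finishes the proof. ∎
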